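\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}
\newenvironment{Proof}{\noindent{\em Proof:\/}}{\hfill$\Box$\par}
\newcommand{\X}{\mathcal{X}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EE}{\mathbb{E}_{\mathcal{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\st}{\operatorname{st}}

\title{\bf Polylogarithmic Communication Suffices for Nash Equilibrium Seeking in Graphical $N$-coalition Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
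This paper determines, up to polylogarithmic factors, the communication needed to solve a monotone $N$-coalition game with sparse interference. There are $n$ agents, and each private cost has a Lipschitz gradient and involves at most $d$ actions. The interference pattern is otherwise arbitrary, and no individual cost has to be convex. A deterministic strategy is designed that, for fixed $d$, finds an $\varepsilon$-Nash equilibrium while each agent exchanges $O(\log^{d+6}(n/\varepsilon))$ bits with a coordinator over the entire run. Earlier guarantees per agent were polynomial in the number of agents, the condition number or $1/\varepsilon$. The cost remains subpolynomial whenever $d$ is subpolynomial. If nearby actions can be observed, the strategy needs neither a coordinator nor messages between coalitions. If nothing can be observed and $d$ is fixed, its total communication is optimal in the worst case, up to polylogarithmic factors, on every connected communication graph. Graphical monotone games and convex sums of nonconvex low-dimensional costs are covered as special cases.
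\end{abstract}

\section{INTRODUCTION}

Cooperation and competition coexist in many networked systems. In the $N$-coalition game of Ye, Hu and Lewis \cite{YHL}, the members of a coalition jointly minimize the sum of their private costs, while the coalitions compete with one another. No agent knows the objective of its own coalition, so the equilibrium has to be found by communication. Ye, Hu, Lewis and Xie \cite{YHLX} observed that a cost usually involves only a few actions. They used an interference graph to shorten the messages, and proved convergence to a neighborhood of the equilibrium under strict monotonicity. Their work leads to a basic question: how little communication does sparse interference permit?

Most answers so far concern the cost of one round. Interference graphs reduce the number of transmitted estimates \cite{SP,END}. Quantizers reduce the number of bits per transmission \cite{Ren}, and event triggers skip some transmissions \cite{Chen}. Coalition games with changing membership or aggregative costs have also been treated \cite{Lei,Zhu}. These strategies exchange gradients or iterates. Their guaranteed number of rounds is polynomial in the condition number, or in $1/\varepsilon$ for merely monotone games \cite{TN,Luo}. Cutting-plane methods depend only logarithmically on the accuracy \cite{NOR}, but their guarantees call for at least order $n$ evaluations of the pseudo-gradient, each involving every agent.

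A better bound is known for one coalition with convex local costs. Dong, Jiang, Lee, Padmanabhan and Ye \cite{Dong} minimize a sum of convex functions of $d_a$ variables each with $\tilde O(\sum_a d_a)$ subgradient evaluations. Ghadiri et al.\ \cite{Ghadiri} obtain $\tilde O(\sum_a d_a^2)$ words of communication in the blackboard model. These are the closest earlier results. They approximate the epigraph of each summand from inside and outside, and therefore need every summand to be convex. In a game, monotonicity is a property of the sum of the agents' contributions, and the individual contributions generally lack it. To the best of the author's knowledge, no subpolynomial bound per agent was known in that setting, even for $N=1$.

The strategy proposed here averages regularized responses, as in smoothed fictitious play. It responds to the pseudo-gradient at a \emph{randomly reweighted} average of the past responses. Monotonicity gives convergence for any positive weights. For suitably correlated weights, the reweighting also smooths every local cost along the directions in which its own arguments have moved. One polynomial then predicts an agent's contribution until a certain determinant grows, which can happen only polylogarithmically often.

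Several ingredients are borrowed. The convergence argument combines the Lyapunov analysis of stable games \cite{HS}, anytime online-to-batch conversion \cite{Cutkosky} and dual averaging \cite{Nesterov}. Determinant triggers come from linear bandits \cite{APS,Wang}, and noise indexed by dyadic intervals from private counting \cite{Dwork}. Gaussian-smoothed gradients were reused at nearby points in \cite{Bubeck}. The lower bound follows the embedding method of \cite{CRR}. The new step is to put the noise on the averaging weights, so that a single smoothing is adapted to all agents at once.

The contributions of the paper are the following.
\begin{enumerate}
\item Every monotone coalition game with bounded local dimension $d$ is solved with polylogarithmically many bits per agent. The bound holds for each agent, for the whole run and for every interference pattern. The condition number enters only through its logarithm.
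\item For bounded $d$, the total communication on an arbitrary connected graph is determined up to polylogarithmic factors. For growing $d$ and $\varepsilon<1/(2n)$, the cost per agent is shown to be $(n/\varepsilon)^{o(1)}$ if and only if $d=(n/\varepsilon)^{o(1)}$.
\end{enumerate}

\section{Problem Formulation}

There are $N\ge1$ coalitions $\mathcal V_1,\dots,\mathcal V_N$ of sizes $m_1,\dots,m_N$. They partition the set of agents $[n]=\{1,\dots,n\}$, where $n\ge2$. Agent $a$ controls $x_a\in[-1,1]$, and $\mathbf x\in\X=[-1,1]^n$ is the action profile. Coalition $i$ chooses the actions $\mathbf x_i$ of its members to minimize
\begin{equation}\label{cost}
f_i(\mathbf x_i,\mathbf x_{-i})=\sum\nolimits_{a\in\mathcal V_i}h_a(C_a\mathbf x).
\end{equation}
The function $h_a:[-1,1]^d\to\R$ is known only to agent $a$, and $1\le d\le n$. The matrix $C_a\in\R^{d\times n}$ is public, and its rows have $\ell_1$ norm at most one. In a graphical game, $C_a$ selects the actions that affect agent $a$. Weighted averages of many actions are also allowed.

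Let $\Pi_a$ be the projection of $\R^n$ onto the coordinates of the coalition of $a$. The pseudo-gradient, which stacks the vectors $\partial f_i/\partial\mathbf x_i$, is
\begin{equation}\label{pg}
\PP(\mathbf x)=\sum\nolimits_{a=1}^n\Pi_aC_a^\top\nabla h_a(C_a\mathbf x).
\end{equation}

\begin{Definition}
A profile $\mathbf x\in\X$ is an $\varepsilon$-solution if
$\gap(\mathbf x):=\max_{\mathbf y\in\X}\PP(\mathbf x)^\top(\mathbf x-\mathbf y)\le\varepsilon$.
\end{Definition}

Two assumptions are made throughout.

\begin{Assumption}\label{smooth}
Each $h_a$ is differentiable, with $\|\nabla h_a(z)\|_1\le1$ and $\|\nabla h_a(z)-\nabla h_a(z')\|_1\le\|z-z'\|_\infty$ for all $z,z'\in[-1,1]^d$.
\end{Assumption}

\begin{Assumption}\label{mono}
$(\PP(\mathbf x)-\PP(\mathbf y))^\top(\mathbf x-\mathbf y)\ge0$ for all $\mathbf x,\mathbf y\in\X$.
\end{Assumption}

\begin{Remark}
Assumption \ref{mono} makes $f_i$ convex in $\mathbf x_i$. Hence
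\[
\sum\nolimits_i\Big[f_i(\mathbf x)-\min_{\mathbf y_i}f_i(\mathbf y_i,\mathbf x_{-i})\Big]\le\gap(\mathbf x),
\]
and an $\varepsilon$-solution is an $\varepsilon$-Nash equilibrium. Any $\mathcal C^2$ costs on a box satisfy Assumption \ref{smooth} after a common rescaling. The scale factor, which is taken as known, enters the bounds below only through its logarithm.
\end{Remark}

\section{$N$-coalition games with sparse interference}

As in \cite{YHLX}, two members $a,k$ of a coalition are adjacent in its \emph{interference graph} if the cost of one involves the action of the other. Here this means that column $k$ of $C_a$ or column $a$ of $C_k$ is nonzero. The \emph{interference-to-$k$ graph} is the subgraph of the coalition's communication graph induced by $k$ and its interference neighbors. Unlike these graphs, the number $d$ also counts the dependence on rival coalitions, which \cite{YHLX} leaves unrestricted.

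\begin{Example}
In the congestion model used in \cite{YHLX}, the cost of a user depends on its own flow and on the loads of the links on its path. Thus $d$ is at most one plus the length of the longest path, however many users share a link.
\end{Example}

\begin{Remark}
The terms of \eqref{pg} are rarely monotone. If agent $a$ forms a coalition by itself, the Jacobian of its term has a single nonzero row. Its symmetric part is positive semidefinite only if the off-diagonal entries vanish, that is, only if the agent's marginal cost ignores all other actions.
\end{Remark}

\subsection{Nash equilibrium seeking strategy design}

Fix $\varepsilon\in(0,1]$. Let $T$ be the smallest power of two with $T\ge2^{12}n^5\varepsilon^{-4}$, and let
\[
K=1+\log_2T=\Theta(\log(n/\varepsilon)),\qquad q=d+1 .
\]
In particular $K\ge13$ and $q\le T$. The strategy has one design parameter, a degree $p\in\{1,\dots,K\}$. Set
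\begin{equation}\label{par}
\eta=\frac1{4\sqrt{nT}},\quad\sigma=\frac1{5K},\quad\rho=(16T)^{-\frac1{p+1}},\quad
\delta=\frac{\rho^2}{18K^{3/2}},\quad D=\binom{p+q}{q}.
\end{equation}
Let $\mathcal I$ be the family of dyadic intervals of $[T]$, and let $H_\alpha$ be the orthonormal Hermite polynomials on $\R^q$ (see Section \ref{prelim}). The map $\clip$ projects each coordinate onto $[-1,1]$.

\emph{Actions.} Starting from $\hat P_0=0$, the actions at steps $t=1,\dots,T$ are
\begin{equation}\label{dyn}
\mathbf v(t)=\clip(-\eta\hat P_{t-1}),\qquad
\mathbf x(t)=\frac1t\sum_{r=1}^t\mathbf v(r),\qquad
\hat P_t=\sum_{a=1}^n\Pi_aC_a^\top\hat g_{a,t}.
\end{equation}
The predictions $\hat g_{a,t}\in\R^d$ are built from occasional reports of agent $a$.

\emph{Report times.} Fix an agent $a$, whose index is mostly suppressed. Put $u(t)=(1,C_a\mathbf v(t))\in\R^q$ and $u(J)=\sum_{r\in J}u(r)$ for $J\subseteq[T]$. Define $\mu_t=u([t])$ and
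\begin{equation}\label{mat}
A_t=I_q+\sum_{J\in\mathcal I,\;J\subseteq[t]}u(J)u(J)^\top,\qquad
\Sigma_t=\sigma^2\Big(I_q+\sum_{J\in\mathcal I}u(J\cap[t])\,u(J\cap[t])^\top\Big).
\end{equation}
Agent $a$ reports at $t=1$. If its latest report was at step $s$, it reports again at the first $t>s$ with
\begin{equation}\label{trig}
\det A_t>(1+\delta^2)\det A_s .
\end{equation}

\emph{Reports.} For $(w,z)\in\R\times\R^d$, let $\bar w$ be the projection of $w$ onto $[1/2,2T]$, and let
\[
\Phi(w,z)=\bar w\,\nabla h_a(\clip(z/\bar w)).
\]
At a report time $s$, a fixed rule rounds $(\mu_s,\Sigma_s)$ to a pair $(\tilde\mu,\tilde\Sigma)$ with
\begin{equation}\label{round}
\|\tilde\mu-\mu_s\|\le\sigma\delta,\qquad\tilde\Sigma\succeq\Sigma_s,\qquad\|\tilde\Sigma-\Sigma_s\|_F\le\sigma^2\delta .
\end{equation}
The report consists of the $D$ vectors
\begin{equation}\label{coef}
c_\alpha=\E\big[\Phi(\tilde\mu+\tilde\Sigma^{1/2}\zeta)H_\alpha(\zeta)\big],\qquad|\alpha|\le p,\qquad\zeta\sim\mathcal N(0,I_q),
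\end{equation}
with each entry rounded to within $1/(8d\sqrt D)$. Denote the rounded vectors by $\tilde c_\alpha$.

\emph{Predictions.} With the data of the latest report up to step $t$,
\begin{equation}\label{pred}
\hat g_{a,t}=\sum_{|\alpha|\le p}\tilde c_\alpha\,\E\,H_\alpha\big(\tilde\Sigma^{-1/2}(Y_t-\tilde\mu)\big),\qquad Y_t\sim\mathcal N(\mu_t,\Sigma_t).
\end{equation}

\begin{Remark}
Only \eqref{coef} involves a private cost. A coordinator who knows none of the $h_a$ can therefore run everything else. At a report time it sends $(\tilde\mu,\tilde\Sigma)$ to the agent and receives the $\tilde c_\alpha$. At the end it sends agent $a$ an action $\hat x_a\in[-1,1]$ within $1/T$ of $x_a(T)$. The agents observe nothing beyond these messages. The strategy is deterministic, since the Gaussian variables are integrated and never sampled.
\end{Remark}

\subsection{Convergence analysis}

The first lemma does not depend on the game. It shows that reports are rare, and that the Gaussian in \eqref{pred} hardly changes between them.

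\begin{Lemma}\label{few}
For every sequence $\mathbf v(1),\dots,\mathbf v(T)\in\X$, each agent makes at most $1+2qK/\delta^2$ reports. If $(\tilde\mu,\tilde\Sigma)$ belongs to its latest report up to step $t$, then
\[
\|\tilde\Sigma^{-1/2}(\mu_t-\tilde\mu)\|\le\rho^2/2,\qquad
\|\tilde\Sigma^{-1/2}\Sigma_t\tilde\Sigma^{-1/2}-I_q\|_F\le\rho^2/2 .
\]
\end{Lemma}
\begin{Proof} Given in Section \ref{pf_few}. \end{Proof}

\medskip
To identify what $\hat P_t$ estimates, take independent standard normal variables $\xi_J$, $J\in\mathcal I$, and define
\begin{equation}\label{weights}
\theta_t=1+\sigma\sum_{J\ni t}\xi_J,\qquad S_t=\sum_{r=1}^t\theta_r,\qquad X_t=\frac1{S_t}\sum_{r=1}^t\theta_r\mathbf v(r).
\end{equation}
Let $\mathcal E$ be the event that $|\theta_t-1|\le1/2$ for all $t\in[T]$, and let $\EE$ denote expectation conditional on $\mathcal E$. On this event $X_t\in\X$. Put
\[
P_0=0,\qquad P_t=\EE[S_t\PP(X_t)].
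\]

\begin{Lemma}\label{acc}
Under Assumption \ref{smooth}, $\|\hat P_t-P_t\|_1\le n$ for all $t$.
\end{Lemma}
\begin{Proof} Given in Section \ref{pf_acc}. \end{Proof}

\begin{Lemma}\label{conv}
Under Assumptions \ref{smooth}--\ref{mono}, every $\hat{\mathbf x}\in\X$ with $\|\hat{\mathbf x}-\mathbf x(T)\|_\infty\le1/T$ is an $\varepsilon$-solution.
\end{Lemma}
\begin{Proof} Given in Section \ref{pf_conv}. \end{Proof}

\medskip
These lemmas yield the main result.

\begin{Theorem}\label{main}
There is an absolute constant $c$ with the following property. Suppose that Assumptions \ref{smooth}--\ref{mono} hold. For a degree $p$ depending only on $K$ and $d$, the strategy \eqref{dyn}--\eqref{pred} produces an $\varepsilon$-solution $\hat{\mathbf x}$, and each agent exchanges at most
\begin{equation}\label{B}
B=c\,\min\Big\{K^{d+6},\;2^{\,c\sqrt{K\log_2(d+2)}}\Big\}
\end{equation}
bits with the coordinator, counted in both directions over the entire run.
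\end{Theorem}
\begin{Proof} Given in Section \ref{pf_main}. \end{Proof}

\medskip
The theorem is now specialized to the problems unified in \cite{YHLX}.

\medskip
\emph{Case I (coalitions with observed actions):} In \cite{YHLX}, gradients are evaluated at the true actions and messages stay inside the coalitions. The coordinator can be removed in such a setting if an agent also observes the arguments of its neighbors' costs. Let $\Delta$ be the largest degree in the interference graphs. Messages are supposed to be delivered within one step.

\begin{Corollary}\label{local}
Suppose that Assumptions \ref{smooth}--\ref{mono} hold and that every interference-to-$k$ graph is connected. Suppose that each agent $k$ observes $C_a\mathbf x(t)$ for $a=k$ and for each member $a$ of its coalition whose cost involves $x_k$. Then the agents can play \eqref{dyn}, and reach an $\varepsilon$-solution, with no coordinator and no message between coalitions. Each agent sends, receives and relays $O(\Delta^2B)$ bits in total.
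\end{Corollary}
\begin{Proof} Given in Section \ref{pf_cor}. \end{Proof}

\begin{Remark}
If $\mathbf x^*$ is an equilibrium, then $\gap(\mathbf x)\ge(\PP(\mathbf x)-\PP(\mathbf x^*))^\top(\mathbf x-\mathbf x^*)$. Under the strict monotonicity of \cite{YHLX}, compactness therefore gives $\hat{\mathbf x}\to\mathbf x^*$ as $\varepsilon\to0$. This covers unconstrained games whose equilibrium lies in a known box. If $\PP$ is strongly monotone with modulus $l$, then $\varepsilon=l\nu^2\le1$ gives $\|\hat{\mathbf x}-\mathbf x^*\|\le\nu$. For fixed $d$ the cost is then $O(\log^{d+6}(n/(l\nu^2)))$ bits per agent.
\end{Remark}

\emph{Case II ($m_i=1$ for all $i$):} This is an ordinary graphical monotone game. Theorem \ref{main} solves it with $B$ bits per player, although no player observes the action of any other.

\medskip
\emph{Case III ($N=1$):} This is social cost minimization, for which smoothness can be dropped.

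\begin{Corollary}\label{social}
Let $f(\mathbf x)=\sum_ah_a(C_a\mathbf x)$ be convex on $\X$. Suppose that each $C_a$ selects $d$ distinct coordinates and that each $h_a$ is $1$-Lipschitz for $\|\cdot\|_\infty$, possibly nonconvex and nonsmooth. For fixed $d$, a point with $f(\hat{\mathbf x})\le\min_\X f+\varepsilon$ is found while each agent exchanges $O(\log^{d+6}(n/\varepsilon))$ bits with the coordinator.
\end{Corollary}
\begin{Proof} Given in Section \ref{pf_cor}. \end{Proof}

\medskip
Finally, suppose that there is no coordinator, nothing is observed, and the agents are joined by a connected undirected graph $\mathcal G$. Consider arbitrary deterministic protocols without clocks. At each move an agent writes a bit on a link, waits for the next bit on a link of its choice, or halts with its action. The move may depend on the public data, its own cost and the bits it has read. All agents must halt.

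Let $\mathrm{CC}_d(\mathcal G,\varepsilon)$ be the least worst-case total number of bits with which such a protocol finds an $\varepsilon$-solution of every game \eqref{cost} satisfying Assumptions \ref{smooth}--\ref{mono}. The \emph{status} of $\mathcal G$ is $\st(\mathcal G)=\min_k\sum_a\dist(k,a)$.

\begin{Theorem}\label{graph}
There are absolute constants $c_1,c_2>0$ such that, for every connected $\mathcal G$ and every $\varepsilon\le1/9$,
\[
c_1\,\st(\mathcal G)\,\frac{\log(1/\varepsilon)}{\log n}\;\le\;\mathrm{CC}_d(\mathcal G,\varepsilon)\;\le\;c_2\,\st(\mathcal G)\,B .
\]
\end{Theorem}
\begin{Proof} Given in Section \ref{pf_graph}. \end{Proof}

\begin{Remark}
These results count bits and do not reduce computation. The strategy takes $T$ steps, and a report requires Gaussian integrals in dimension $d+1$. Reports of different agents may have to wait for one another, so no polylogarithmic bound on the number of rounds is claimed. For $N=1$ with convex local costs, \cite{Dong,Ghadiri} have a much better dependence on $d$ and use far fewer gradient evaluations.
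\end{Remark}

\section{Examples}

Both examples are analytical. The first illustrates the scope of the results, and the second shows that sparsity is necessary.

\begin{Example}
Take any graph of bounded degree on the $n$ agents. Let agent $a$ have the cost $\sum_k\phi_{ak}(x_a,x_k)$, where $k$ ranges over its neighbors and the $\phi_{ak}$ are private $\mathcal C^2$ functions. On an edge inside a coalition, require only that $\phi_{ak}(x_a,x_k)+\phi_{ka}(x_k,x_a)$ be convex. On an edge between rivals, let the two terms sum to zero, with each convex in its owner's action. Each edge then adds a monotone map to $\PP$, so Assumption \ref{mono} holds.

If the graph is an expander and also carries the messages, its status is $O(n\log n)$. Theorem \ref{graph} then solves the game with $n\,\mathrm{polylog}(n/\varepsilon)$ bits in total.
\end{Example}

\begin{Example}\label{dense}
Let $N=1$ and $h_1(z)=\|z-b\|^2/(4d)$, where $z=(x_1,\dots,x_d)$ and $b\in\{-1,1\}^d$ is private. Let all other costs vanish. Then $\gap(\mathbf x)\ge\|z-b\|^2/(2d)$. For $\varepsilon<1/(2d)$, the signs of $x_2,\dots,x_d$ in any $\varepsilon$-solution reveal $b_2,\dots,b_d$. Agent $1$ must therefore send at least $d-1$ bits in the worst case.

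Together with the second bound in \eqref{B}, this gives a dichotomy for $\varepsilon<1/(2n)$. The optimal worst-case number of bits per agent, with a coordinator, is $(n/\varepsilon)^{o(1)}$ if and only if $d=(n/\varepsilon)^{o(1)}$.
\end{Example}

\section{Conclusion}

Sparse interference limits the total amount that an agent has to communicate, in addition to the length of each message. When each cost involves boundedly many actions and the pseudo-gradient is monotone, polylogarithmically many bits per agent suffice, with no convexity of the individual costs. The total cost on any communication graph is its status, up to polylogarithmic factors. It remains open whether the dependence on $d$ can be made polynomial, and whether the numbers of rounds and of local gradient evaluations can also be made polylogarithmic.

\section{Appendix}

\subsection{Preliminaries}\label{prelim}

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. Since $\|\Pi_aC_a^\top g\|_1\le\|g\|_1$, Assumption \ref{smooth} gives
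\begin{equation}\label{lip}
\|\PP(\mathbf x)\|_1\le n,\qquad\|\PP(\mathbf x)-\PP(\mathbf y)\|_1\le n\|\mathbf x-\mathbf y\|_\infty\qquad(\mathbf x,\mathbf y\in\X).
\end{equation}

A dyadic interval of level $j\in\{0,\dots,K-1\}$ is a set $\{k2^j+1,\dots,(k+1)2^j\}\subseteq[T]$. The intervals of one level partition $[T]$. Every interval of $[T]$ is the disjoint union of its maximal dyadic subintervals. There are at most two of these per level, hence at most $2K$ in all.

Let $\gamma=\mathcal N(0,I_q)$. The Hermite polynomials $H_\alpha$, indexed by multi-indices $\alpha$, form an orthonormal basis of $L^2(\gamma)$. The Ornstein--Uhlenbeck operator
\[
U_\rho\psi(y)=\E\,\psi\big(\rho y+\sqrt{1-\rho^2}\,\zeta\big),\qquad\zeta\sim\gamma,
\]
is a contraction of $L^2(\gamma)$ with $U_\rho H_\alpha=\rho^{|\alpha|}H_\alpha$ \cite{Janson}.

\begin{Lemma}\label{herm}
Let $Z\sim\mathcal N(b,I_q+\Gamma)$ with $\|b\|\le\rho/2$ and $\|\Gamma\|_F\le\rho^2/2$. If $\psi=\sum_\alpha\psi_\alpha H_\alpha$ is a real function of polynomial growth, then
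\[
|\E\,\psi(Z)|\le2\Big(\sum\nolimits_\alpha\rho^{2|\alpha|}\psi_\alpha^2\Big)^{1/2}.
\]
\end{Lemma}
\begin{Proof}
Let $Z'$ have the law $\gamma'=\mathcal N(b/\rho,I_q+\Gamma/\rho^2)$ and be independent of $\zeta$. Then $Z$ has the law of $\rho Z'+\sqrt{1-\rho^2}\,\zeta$. By the Cauchy--Schwarz inequality,
\[
|\E\,\psi(Z)|=|\E\,U_\rho\psi(Z')|\le\|d\gamma'/d\gamma\|_{L^2(\gamma)}\,\|U_\rho\psi\|_{L^2(\gamma)} .
\]
Let $e_k$ be the eigenvalues of $\Gamma/\rho^2$, and let $b'_k$ be the coordinates of $b/\rho$ in an orthonormal eigenbasis. Then $\sum e_k^2\le1/4$ and $\sum(b'_k)^2\le1/4$. A Gaussian integral gives
\[
\|d\gamma'/d\gamma\|_{L^2(\gamma)}^2=\prod_k\frac{\exp\big((b'_k)^2/(1-e_k)\big)}{\sqrt{1-e_k^2}}\le\frac{2}{\sqrt3}\,e^{1/2}<4 ,
\]
which proves the claim.
\end{Proof}

\medskip
For $S\subseteq[n]$, let $\chi_S(a,k)$ equal $1$ if exactly one of $a,k$ lies in $S$, and $0$ otherwise. Bourgain's embedding theorem \cite{Bourgain,LLR} is used in the following form. There is an absolute $c_0>0$ such that every connected graph on $[n]$ admits weights $\omega_S\ge0$ with
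\begin{equation}\label{bour}
\frac{c_0}{\log n}\dist(a,k)\le\sum\nolimits_S\omega_S\chi_S(a,k)\le\dist(a,k)\qquad\text{for all }a,k .
\end{equation}

\subsection{Proof of Lemma \ref{few}}\label{pf_few}

The matrices $A_t\succeq I_q$ increase with $t$. The entries of $u(t)$ lie in $[-1,1]$, so each diagonal entry of $A_T$ is at most $1+\sum_{J\in\mathcal I}|J|^2\le2T^2$. Hadamard's inequality gives $\log_2\det A_T\le2qK$. Between consecutive reports, $\log_2\det A_t$ grows by more than $\log_2(1+\delta^2)\ge\delta^2$. This bounds the number of reports.

Let $s\le t$ be the latest report time, and write $|y|^2=y^\top A_s^{-1}y$. Since $A_t\succeq A_s$ and \eqref{trig} fails,
\[
1+\operatorname{tr}\big(A_s^{-1}(A_t-A_s)\big)\le\frac{\det A_t}{\det A_s}\le1+\delta^2 .
\]
Every dyadic interval contained in $(s,t]=\{s+1,\dots,t\}$ contributes a term to $A_t-A_s$. Hence
\[
\sum_{J\in\mathcal I,\;J\subseteq(s,t]}|u(J)|^2\le\delta^2 .
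\]
Let $L_1,L_2,\dots$ be disjoint subintervals of $(s,t]$. Split each into at most $2K$ dyadic intervals. All the pieces are distinct, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{var}
\sum\nolimits_j|u(L_j)|^2\le2K\delta^2 .
\end{equation}

By \eqref{mat}, $\Sigma_s\succeq\sigma^2A_s$. Applying \eqref{var} to the single interval $(s,t]$ yields
\begin{equation}\label{dm}
\|\Sigma_s^{-1/2}(\mu_t-\mu_s)\|\le\sigma^{-1}\sqrt{2K}\,\delta\le8K^{3/2}\delta .
\end{equation}

Next write $\Sigma_t=M_tM_t^\top$, where $M_t$ consists of the block $\sigma I_q$ and the columns $\sigma u(J\cap[t])$, $J\in\mathcal I$. The nonzero columns of $M_t-M_s$ are of the form $\sigma u(J\cap(s,t])$. On each of the $K$ levels, the intervals $J\cap(s,t]$ are disjoint. Hence \eqref{var} gives
\[
\|\Sigma_s^{-1/2}(M_t-M_s)\|_F\le\beta:=\sqrt2K\delta\le1 .
\]
Since $\|\Sigma_s^{-1/2}M_s\|=1$, it follows that
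\begin{equation}\label{ds}
\|\Sigma_s^{-1/2}(\Sigma_t-\Sigma_s)\Sigma_s^{-1/2}\|_F\le2\beta+\beta^2\le5K\delta .
\end{equation}

Finally, $\tilde\Sigma\succeq\Sigma_s\succeq\sigma^2I_q$, so $\|\tilde\Sigma^{-1/2}\Sigma_s^{1/2}\|\le1$ and $\|\tilde\Sigma^{-1/2}\|\le1/\sigma$. Thus \eqref{dm} and \eqref{ds} remain true with $\tilde\Sigma^{-1/2}$ in place of $\Sigma_s^{-1/2}$. By \eqref{round}, replacing $(\mu_s,\Sigma_s)$ by $(\tilde\mu,\tilde\Sigma)$ in the differences adds at most $\delta$ to each bound. Both quantities in the lemma are therefore at most $9K^{3/2}\delta=\rho^2/2$.

\subsection{Proof of Lemma \ref{acc}}\label{pf_acc}

By \eqref{pg} and \eqref{dyn}, it suffices to prove for each agent that
\begin{equation}\label{one}
\big\|\hat g_{a,t}-\EE[S_t\nabla h_a(C_aX_t)]\big\|_1\le1 .
\end{equation}

Assumption \ref{smooth} gives $\|\Phi\|_1\le2T$ and $\|\Phi(w,z)-\Phi(w,z')\|_1\le\|z-z'\|_\infty$. For $0<w\le w'$,
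\[
\|\clip(z/w)-\clip(z/w')\|_\infty\le(w'-w)/w' ,
\]
so $\Phi$ is $2$-Lipschitz in its first argument. Therefore $\|\Phi(y)-\Phi(y')\|_1\le3\|y-y'\|_\infty$ on $\R^q$.

Define
\[
V_t=\sum_{r=1}^t\theta_ru(r)=\mu_t+\sigma\sum_{J\in\mathcal I}\xi_J\,u(J\cap[t]).
\]
On $\mathcal E$ one has $V_t=(S_t,S_tC_aX_t)$, with $S_t\in[1/2,2T]$ and $C_aX_t\in[-1,1]^d$. The expectation in \eqref{one} thus equals $\EE\Phi(V_t)$. It is compared with $\hat g_{a,t}$ in four steps, each with error at most $1/4$.

\emph{Conditioning.} Each $\theta_t-1$ is centered normal with variance $\sigma^2K=1/(25K)$. Hence $\Pr(\mathcal E^c)\le2Te^{-25K/8}\le8^{-K}$, and
\[
\|\EE\Phi(V_t)-\E\Phi(V_t)\|_1\le4T\cdot8^{-K}\le1/4 .
\]

\emph{Isotropic noise.} Let $Y_t=V_t+\sigma\zeta$ with an independent $\zeta\sim\gamma$. The vectors $u(r)$ do not depend on the $\xi_J$, so $Y_t\sim\mathcal N(\mu_t,\Sigma_t)$. Since $2q\le2^K$ and $K\ge13$,
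\[
\|\E\Phi(V_t)-\E\Phi(Y_t)\|_1\le3\sigma\,\E\|\zeta\|_\infty\le3\sigma\sqrt{2\ln(2q)}\le1/4 .
\]

\emph{Truncation.} Let $Z=\tilde\Sigma^{-1/2}(Y_t-\tilde\mu)$. By Lemma \ref{few}, it satisfies the hypotheses of Lemma \ref{herm}. For $\kappa\in\{-1,1\}^d$ put
\[
\psi(y)=\kappa^\top\Big(\Phi(\tilde\mu+\tilde\Sigma^{1/2}y)-\sum\nolimits_{|\alpha|\le p}c_\alpha H_\alpha(y)\Big).
\]
This is the part of Hermite degree above $p$ of a function bounded by $2T$. Hence $|\E\psi(Z)|\le2\rho^{p+1}\cdot2T=1/4$. Maximizing over $\kappa$ gives
\[
\Big\|\E\Phi(Y_t)-\sum\nolimits_{|\alpha|\le p}c_\alpha\E H_\alpha(Z)\Big\|_1\le1/4 .
\]

\emph{Rounding.} Each of the $d$ components of $\sum_{|\alpha|\le p}(c_\alpha-\tilde c_\alpha)H_\alpha$ has $L^2(\gamma)$ norm at most $1/(8d)$. By Lemma \ref{herm}, the expectation of this polynomial at $Z$ has $\ell_1$ norm at most $1/4$.

Adding the four errors proves \eqref{one}.

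\subsection{Proof of Lemma \ref{conv}}\label{pf_conv}

The event $\mathcal E$ is invariant under $\xi\mapsto-\xi$, so $\EE\theta_t=1$. Set $S_0=0$, $X_0=0$ and $G_t=P_t-P_{t-1}$. On $\mathcal E$,
\begin{equation}\label{id}
X_t-X_{t-1}=\frac{\theta_t}{S_t}\big(\mathbf v(t)-X_{t-1}\big),\qquad
S_t\big(X_t-\mathbf v(t)\big)=S_{t-1}\big(X_{t-1}-\mathbf v(t)\big).
\end{equation}

\emph{Monotonicity.} Since $\theta_t>0$, the first identity and Assumption \ref{mono} give
\[
\big(\PP(X_t)-\PP(X_{t-1})\big)^\top\big(X_{t-1}-\mathbf v(t)\big)\le0 .
\]
Multiplying by $S_{t-1}$ and using the second identity,
\[
S_t\PP(X_t)^\top\big(X_t-\mathbf v(t)\big)\le S_{t-1}\PP(X_{t-1})^\top\big(X_{t-1}-\mathbf v(t)\big).
\]
The vector $\mathbf v(t)$ is deterministic. Taking conditional expectations and summing over $t$ yields
\[
\EE\big[S_T\PP(X_T)^\top X_T\big]\le\sum\nolimits_tG_t^\top\mathbf v(t).
\]
Now $\EE S_T=T$, $\EE[S_TX_T]=T\mathbf x(T)$ and $P_T=\sum_tG_t$. A second use of Assumption \ref{mono} gives, for every $\mathbf y\in\X$,
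\begin{equation}\label{reg}
T\,\PP(\mathbf y)^\top(\mathbf x(T)-\mathbf y)\le\EE\big[S_T\PP(X_T)^\top(X_T-\mathbf y)\big]\le\sum_{t=1}^TG_t^\top(\mathbf v(t)-\mathbf y).
\end{equation}

\emph{Regret.} By \eqref{lip} and \eqref{id}, on $\mathcal E$,
\[
\|S_t\PP(X_t)-S_{t-1}\PP(X_{t-1})\|_1\le n\theta_t+nS_{t-1}\frac{2\theta_t}{S_t}\le3n\theta_t .
\]
Hence $\|G_t\|\le3n$. Let
\[
\Psi(P)=\max_{\mathbf y\in\X}\big\{-P^\top\mathbf y-\|\mathbf y\|^2/(2\eta)\big\}.
\]
Then $\Psi(0)=0$, and $\nabla\Psi(P)=-\clip(-\eta P)$ is $\eta$-Lipschitz. With $\bar{\mathbf v}(t)=\clip(-\eta P_{t-1})$,
\[
\Psi(P_t)\le\Psi(P_{t-1})-G_t^\top\bar{\mathbf v}(t)+\tfrac92\eta n^2 .
\]
Moreover $\Psi(P_T)\ge-P_T^\top\mathbf y-n/(2\eta)$, and Lemma \ref{acc} gives $\|\mathbf v(t)-\bar{\mathbf v}(t)\|\le\eta n$. Summing over $t$,
\begin{equation}\label{reg2}
\sum_{t=1}^TG_t^\top(\mathbf v(t)-\mathbf y)\le\frac n{2\eta}+\Big(\frac92+3\Big)\eta n^2T=\frac{31}8n^{3/2}\sqrt T .
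\end{equation}
By \eqref{lip}, \eqref{reg}, \eqref{reg2} and the choice of $T$, every $\mathbf y\in\X$ satisfies
\begin{equation}\label{weak}
\PP(\mathbf y)^\top(\hat{\mathbf x}-\mathbf y)\le\frac{31n^{3/2}}{8\sqrt T}+\frac nT\le\frac{4n^{3/2}}{\sqrt T}\le\frac{\varepsilon^2}{16n}.
\end{equation}

\emph{The gap.} Let $\lambda=\varepsilon/(8n)$ and $\mathbf y_\lambda=\hat{\mathbf x}+\lambda(\mathbf y-\hat{\mathbf x})$. Applying \eqref{weak} at $\mathbf y_\lambda$ gives $\PP(\mathbf y_\lambda)^\top(\hat{\mathbf x}-\mathbf y)\le\varepsilon/2$. By \eqref{lip},
\[
\big(\PP(\hat{\mathbf x})-\PP(\mathbf y_\lambda)\big)^\top(\hat{\mathbf x}-\mathbf y)\le4n\lambda=\varepsilon/2 .
\]
Adding these inequalities gives $\gap(\hat{\mathbf x})\le\varepsilon$.

\subsection{Proof of Theorem \ref{main}}\label{pf_main}

Lemma \ref{conv} gives the accuracy for every $p$. It remains to count bits.

Let $\tau$ be the largest power of two not exceeding $\sigma^2\delta/(2q^2)$. Round the entries of $\mu_s$ and $\Sigma_s$ to multiples of $\tau$, keeping the matrix symmetric, and add $q\tau I_q$ to the matrix. The result satisfies \eqref{round}. Its entries are $O(T^2)$, and $\log(1/\tau)=O(K)$. A request therefore takes $O(q^2K)$ bits.

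The entries of $c_\alpha$ are at most $2T$ in absolute value, so a report takes $O(dD(K+\log D))$ bits. Since $D\ge q$, this also bounds a request and the final action. By Lemma \ref{few} and \eqref{par}, an agent makes $O(dK^4(16T)^{4/(p+1)})$ reports. Its total number of bits is thus
\begin{equation}\label{total}
O\Big(d^2K^4\,(K+\log D)\,D\,(16T)^{4/(p+1)}\Big).
\end{equation}

First take $p=K$. Since $16T=2^{K+3}$, the last factor is at most $32$. Also $\log_2D\le K+q$ and
\[
D=\prod\nolimits_{k=1}^{q}(1+K/k)\le2K(0.6K)^d .
\]
Since $d^3(0.6)^d$ is bounded, \eqref{total} is $O(K^{d+6})$ with an absolute constant.

Next put $\ell=\log_2(d+2)$, so that $1\le\ell\le K$, and take $p=\lceil\sqrt{K/\ell}\,\rceil$. Then
\[
D\le(d+2)^p\le2^{2\sqrt{K\ell}},\qquad(16T)^{4/(p+1)}\le2^{5\sqrt{K\ell}},\qquad d\le2^{\sqrt{K\ell}} .
\]
The remaining factors are polynomial in $K$. Hence \eqref{total} is $2^{O(\sqrt{K\ell})}$. The better of the two choices gives \eqref{B}.

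\subsection{Proofs of Corollaries \ref{local} and \ref{social}}\label{pf_cor}

\emph{Corollary \ref{local}.} Agent $k$ needs only coordinate $k$ of $\hat P_t$. This involves $\hat g_{a,t}$ only for those members $a$ of its coalition whose cost involves $x_k$. Both $a$ and $k$ can compute
\[
C_a\mathbf v(t)=t\,C_a\mathbf x(t)-(t-1)\,C_a\mathbf x(t-1).
\]
Hence both know $\mu_t$, $\Sigma_t$, the report times of $a$ and the rounded pairs. It suffices for $a$ to send its reports to $k$, with $O(\log n)$ address bits, along a simple path in the interference-to-$k$ graph. A given agent belongs to that graph for at most $\Delta+1$ values of $k$. Each such $k$ hears from at most $\Delta$ other agents. This gives $O(\Delta^2B)$ bits, and Lemma \ref{conv} applies to $\mathbf x(T)$.

\emph{Corollary \ref{social}.} Let $\lambda=\varepsilon/(8n)$ and
\[
h_a^\lambda(z)=\E\,h_a((1-\lambda)z+\lambda W),
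\]
where $W$ is uniform on $[-1,1]^d$. The corresponding sum is $f^\lambda(\mathbf x)=\E f((1-\lambda)\mathbf x+\lambda W')$, where $W'$ is uniform on $\X$. It is convex, and $|f^\lambda-f|\le2n\lambda=\varepsilon/4$.

Since $\|\nabla h_a\|_1\le1$ almost everywhere, $\|\nabla h_a^\lambda\|_1\le1$. The densities of $(1-\lambda)z+\lambda W$ and $(1-\lambda)z'+\lambda W$ differ by at most $d\|z-z'\|_\infty/\lambda$ in $L^1$. Hence the functions $(\lambda/d)h_a^\lambda$ satisfy Assumption \ref{smooth}. Apply Theorem \ref{main} to them with tolerance $\lambda\varepsilon/(2d)$, which keeps $K=O(\log(n/\varepsilon))$. The output minimizes $f^\lambda$ to within $\varepsilon/2$, and therefore $f$ to within $\varepsilon$.

\subsection{Proof of Theorem \ref{graph}}\label{pf_graph}

\emph{Upper bound.} Let an agent attaining $\st(\mathcal G)$ act as the coordinator. It sends one message at a time along a shortest-path tree, with an $O(\log n)$-bit header, and waits for the reply when one is due. A last signal along the tree halts all agents. The $O(B)$ bits of each agent cross as many links as its distance from the coordinator. The total is $O(\st(\mathcal G)B)$.

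\emph{Lower bound.} Take $N=1$ and a uniformly random public permutation $\pi$ of $[n]$. Give agent $a$ the cost $(x_{\pi(a)}-b_a)^2/4$. The $b_a$ are independent and uniform on a largest grid in $[-1,1]$ with spacing $3\sqrt\varepsilon$. Each has entropy
\[
\mathsf H\ge\log_2\frac2{3\sqrt\varepsilon}\ge\frac14\log_2\frac1\varepsilon .
\]
Assumptions \ref{smooth}--\ref{mono} hold, and $\gap(\mathbf x)\ge\frac12\sum_a(x_{\pi(a)}-b_a)^2$. In an $\varepsilon$-solution, $|x_{\pi(a)}-b_a|\le\sqrt{2\varepsilon}<\frac32\sqrt\varepsilon$. Thus the action of $\pi(a)$ determines $b_a$.

Fix $\pi$, a set $S\subseteq[n]$ and the costs of its members. Simulate the agents of $S$ by always advancing the lowest-numbered one that has not halted and is not waiting on an empty link inside $S$. Supply the bits from outside $S$ when they are requested. In the absence of clocks, this reproduces the behavior of these agents. The supplied strings form a prefix-free set and determine the actions in $S$. Their expected length is therefore at least the entropy of these actions, which is at least
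\[
\mathsf H\cdot|\{a\notin S:\pi(a)\in S\}| .
\]

Let $L_e$ be the expected number of bits on link $e$, counted in both directions. Apply the last bound to $S$ and to its complement, and average over $\pi$:
\[
\sum_eL_e\chi_S(e)\ge\frac{2\mathsf H|S|(n-|S|)}n=\frac{\mathsf H}n\sum_{a,k}\chi_S(a,k).
\]
Multiply by the weights in \eqref{bour} and sum over $S$. Since the ends of a link are at distance one,
\[
\sum_eL_e\ge\frac{c_0\mathsf H}{n\log n}\sum_{a,k}\dist(a,k)\ge\frac{c_0\mathsf H}{\log n}\,\st(\mathcal G).
\]
Some instance costs at least this average, which completes the proof.

\end{document}
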